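# Stabilizing LTI Output-Feedback Synthesis for Dissipativity with an Indefinite Supply Rate and Free Controller Order Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that no algorithm solves the dissipative controller synthesis problem for arbitrary quadratic supply rates. We consider a discrete-time linear time-invariant (LTI) plant and a supply rate with rational coefficients. The question is whether some LTI output-feedback controller, of finite but unrestricted order, makes the closed loop stable and strictly dissipative with a positive definite storage function. For a known plant and a positive semidefinite output weight, linear matrix inequalities give the answer. We prove that without this sign condition the question is equivalent to the halting problem, even for one fixed stable plant, noiseless input-state data and full state measurement. It remains undecidable for nonstrict dissipativity with an arbitrary nonnegative storage function. In the solvable cases, neither the required controller order nor the required signal-to-noise ratio of the data has a computable upper bound.

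## I. INTRODUCTION

In this paper, we ask whether non-conservative output-feedback synthesis for dissipativity is possible for every quadratic supply rate. We prove that it is not. If the storage function must be positive and the controller may be any finite-dimensional stabilizing LTI system, then solvability is undecidable in the sense of Turing.

Our starting point is the work of Kristović, Jokić and Lazar [1]. They combine the matrix S-lemma [2] with the change of variables of [3] to design dynamic output-feedback controllers from noisy input-state data. Their stated goal is an unstructured supply rate $(Q,S,R)$, but their theorem assumes $R\succeq0$. The extension to input-output data in [4] includes this assumption in the problem statement. The same assumption underlies the model-based linear matrix inequalities (LMIs) of [3], while the behavioral solution of Willems and Trentelman [5] requires a condition on the signature of the supply rate. The assumption $R\succeq 0$ excludes, for example, lower bounds on a gain and comparisons between the energies of two outputs.

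The closest negative results on LTI synthesis that we know of do not exclude an algorithm. Static output-feedback stabilization is NP-hard [6], [7], and there are obstructions to LMI reformulations [8], but problems with a fixed controller order are decidable by quantifier elimination [9]. Blondel and Gevers [10] showed that simultaneous stabilizability of three plants is *rationally* undecidable. This excludes a finite formula built from arithmetic operations and sign tests, but it does not exclude an algorithm. Turing undecidability is known for switched, hybrid and nonlinear systems [11]. We know of no earlier result of this kind for one LTI plant, an LTI controller and one quadratic supply rate.

We reduce from Hilbert's tenth problem [12], [13], using two mechanisms. First, positivity of the storage function forces one column of a transformed controller to be almost a constant vector that satisfies prescribed polynomial equations. The permitted error is itself controlled by a polynomial in that vector, which makes the construction compatible with strict inequalities. Second, stability forces a certain analytic function to have no zeros, and the branches of its logarithm provide the integers.

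Two ideas are borrowed. The appearance of integer branches in interpolation by zero-free functions is classical in the design of stable controllers [14]. The use of a periodic function to turn a Diophantine equation into real inequalities goes back to Richardson [15].

In practical terms, any terminating design method for arbitrary supply rates must miss some solvable instances. Fixing the controller order in advance, or asking for a computable level of data quality, also loses solvable instances. We illustrate the results with two families of examples.

*Notation.* We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|k|_\infty$ for the largest modulus of an entry of $k$, and $\mathrm{col}$ for vertical stacking. Transfer functions are written in the delay variable $\zeta$, so stable rational ones have no poles in the closure of the open unit disc $\mathbb D$. We put $\|f\|:=\sup_{\mathbb D}|f|$. A trajectory is *from rest* if all its signals vanish for sufficiently negative times. A *computable function* is computed by an algorithm that halts on every input.

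## II. PRELIMINARIES

### A. Dissipativity

Consider the system

$$\xi(t+1)=\tilde A\xi(t)+\tilde Bw(t),\qquad z(t)=\tilde C\xi(t)+\tilde Dw(t)\tag{1}$$

and the supply rate

$$s(w,z):=-\begin{pmatrix}w\\ z\end{pmatrix}^{\top}\begin{pmatrix}Q&S\\ S^\top&R\end{pmatrix}\begin{pmatrix}w\\ z\end{pmatrix}.\tag{2}$$

The system is *stable* if all eigenvalues of $\tilde A$ lie in $\mathbb D$. As in [1, Thm. IV.1], we ask for a matrix $P$ such that

$$P\succ0,\qquad(\tilde A\xi+\tilde Bw)^\top P(\tilde A\xi+\tilde Bw)-\xi^\top P\xi<s(w,z)\quad\text{for all }(\xi,w)\ne0.\tag{3}$$

We also use the weaker property

$$\sum_{t\le T}s(w(t),z(t))\ge0\quad\text{for all $T$ and all trajectories from rest.}\tag{4}$$

Dissipativity in the sense of Willems [16], with any nonnegative storage function that vanishes at the origin, is implied by (3) and implies (4). If $R\succeq0$, then (3) implies stability. For indefinite $R$, stability is a separate requirement.

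### B. Hilbert's tenth problem

We use the theorem of Davis, Putnam, Robinson and Matiyasevich in the following form [12], [13].

**Theorem II.1.** *There is a polynomial $p_{\rm H}(N,k_1,\dots,k_d)$ with integer coefficients such that, for every $N\in\mathbb N$, the polynomial $p_{\rm H}(N,\cdot)$ has a zero in $\mathbb Z^d$ if and only if the $N$-th Turing machine halts on the empty input.*

The usual statement has unknowns in $\mathbb N$. Replacing each of them by a sum of four squares gives the form above.

### C. Analytic functions

Harnack's inequality implies that a nonnegative harmonic function $U$ on $\mathbb D$ satisfies

$$U(0)\le\frac{2\,U(\zeta)}{1-|\zeta|}.\tag{5}$$

Let $f$ be analytic on $\mathbb D$ with $f(0)=0$ and $\operatorname{Re}f\le U_0$. By Carathéodory's inequality, its Taylor coefficients have modulus at most $2U_0$. Hence

$$|f(\zeta)-f'(0)\zeta|\le4U_0|\zeta|^2\qquad\text{for }|\zeta|\le\tfrac12.\tag{6}$$

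## III. PROBLEM DEFINITION

### A. The plant

The plant and the controller are

$$\begin{pmatrix}x(t+1)\\ z(t)\\ y(t)\end{pmatrix}=\begin{pmatrix}A&B_1&B\\ C_1&D_1&E\\ C&F&0\end{pmatrix}\begin{pmatrix}x(t)\\ w(t)\\ u(t)\end{pmatrix},\tag{7}$$

$$\begin{pmatrix}x_c(t+1)\\ u(t)\end{pmatrix}=\begin{pmatrix}A_c&B_c\\ C_c&D_c\end{pmatrix}\begin{pmatrix}x_c(t)\\ y(t)\end{pmatrix},\tag{8}$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $x_c(t)\in\mathbb R^{n_c}$. The closed loop has the form (1) with $\xi=\mathrm{col}(x,x_c)$.

We need only one kind of plant. The *shift register of size $(m,\ell)$* has $w(t)\in\mathbb R^2$ and

$$x(t)=\mathrm{col}\big(w(t-1),\dots,w(t-\ell),u(t-1),\dots,u(t-\ell)\big),\qquad z=\mathrm{col}(x,u).\tag{9}$$

Its matrix $A$ is nilpotent. We write $\bar w(t):=w(t-1)$ for the first two states. The measurement is either $y=x$ or $y=\bar w$, so $F=0$.

### B. The data and the set of consistent plants

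All matrices in (7) except $A$ and $B$ are known. Input-state samples from one or several experiments are collected in matrices that satisfy

$$X_+=AX_-+BU_-+B_1W_-,\qquad W_-W_-^\top\preceq\nu^2I,\tag{10}$$

where $\nu\ge0$ is known and $W_-$ is unknown. We assume that $Z:=\mathrm{col}(X_-,U_-)$ has full row rank. Let $\Sigma$ be the set of pairs $(A,B)$ for which (10) holds with some $W_-$. For *noiseless* data, meaning $\nu=0$, this set contains only the true plant.

### C. The control problem

**Problem III.1.** The known plant matrices, the data, the bound $\nu$ and the supply rate are given, all with rational entries. Decide whether there exist an order $n_c$, a controller (8) and a matrix $P$ such that, for every $(A,B)\in\Sigma$, the closed loop is stable and satisfies (3). □

With the restrictions $R\succeq0$ and $n_c=n$, this is the problem solved by [1, Thm. IV.1]. For noiseless data and $R\succeq0$, the restriction $n_c=n$ loses nothing [3].

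## IV. UNDECIDABILITY OF CONTROLLER SYNTHESIS

We first translate a Diophantine equation into an interpolation problem, and then translate the latter into a supply rate. The two main theorems follow. Throughout, $p\in\mathbb Z[k_1,\dots,k_d]$ has degree at most $q$, where $d,q\ge1$.

### A. Integers from zero-free functions

**Definition IV.1.** Let $\bar d:=2d+5$, and let $\mathbb S$ be the unit sphere in the space of real vectors

$$\eta=(\tau_0,\dots,\tau_d,\ a_0,\dots,a_{\bar d-1},\ \omega,\ \eta_*).$$

For a rational $c\in(0,1/16]$, define

$$\rho:=c\,\tau_0^{2q+4},\qquad r_j:=c\,(6+\omega)\,\tau_0^{2q+3}\tau_j\quad(j=0,\dots,d),\tag{11}$$

$$a(\zeta):=\sum_{j<\bar d}a_j\zeta^j,\qquad b(\zeta):=\zeta^2(\zeta-1+\rho)\prod_{j=0}^d(\zeta^2+r_j^2),\tag{12}$$

$$\begin{aligned}\psi(\eta):={}&\rho^8a_0^2-(\rho a_1-a_0)^2-\big(a(1-\rho)-\rho^2\big)^2\\&-\sum_{j=0}^d|a(ir_j)-a_0|^2-\Big(\tau_0^q\,p\big(\tfrac{\tau_1}{\tau_0},\dots,\tfrac{\tau_d}{\tau_0}\big)\Big)^2.\end{aligned}\tag{13}$$

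□

The function $\psi$ and the coefficients of $a$ and $b$ are polynomials in $\eta$ with rational coefficients. Their degrees have a bound $\Delta$ that depends only on $d$ and $q$.

The conditions in (13) describe a multiple of $\exp(\zeta/\rho)$. That function takes the same value at $0$ and at $ir_j$ exactly when $r_j/\rho\in2\pi\mathbb Z$. The next lemma shows that no other zero-free function with a given bound can avoid this arithmetic restriction.

**Lemma IV.2.** *Given $p$ and a rational $\beta\ge1$, one can compute $c$ such that the following statements hold.*

*a) Suppose that $p$ has an integer zero, and let $\kappa>0$. Then there are $\eta\in\mathbb S$ with $\psi(\eta)>0$ and a real polynomial $g$ with $\|g\|<\kappa$ such that $a+bg$ has no zero in $\overline{\mathbb D}$.*

*b) Suppose that $\eta\in\mathbb S$ and $\psi(\eta)\ge0$. Suppose that $\phi$ and $g$ are analytic on $\mathbb D$ and satisfy there*

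$$0<|\phi|\le\beta,\qquad|\phi-a-bg|\le\frac{\sqrt{\psi(\eta)}}{1-|\zeta|}.\tag{14}$$

*Then $p$ has an integer zero $k$ with*

$$2|k|_\infty\le\min\left\{\frac1{|\phi(0)|},\ \left|\frac{\phi'(0)}{\phi(0)}\right|\right\}.\tag{15}$$

*Proof.* a) This part holds for every $c$. Let $p(k)=0$. Put $k_0:=1$, $\omega:=2\pi-6$ and $\tau_j:=k_j\tau_0$, where $\tau_0>0$ is small. Then $r_j=2\pi k_j\rho$, and we may assume $|r_j|\le1/2$. Let

$$\phi_*(\zeta):=\rho^2\exp\frac{\zeta-1+\rho}{\rho},\qquad\text{so that}\quad\|\phi_*\|\le3\rho^2.$$

Define the coefficients $a_j$ by the unique decomposition $\phi_*=a+bg_*$ with $\deg a<\bar d$ and $g_*$ entire. By uniqueness, $a$ and $g_*$ have real coefficients.

The function $g_*$ is obtained from $\phi_*$ by applying the operation $f\mapsto(f-f(\zeta_0))/(\zeta-\zeta_0)$ once for each zero $\zeta_0$ of $b$, counted with multiplicity. By the maximum principle, each application multiplies the norm by at most $2/(1-|\zeta_0|)$. Hence $\|g_*\|\le6\cdot4^{\bar d-1}\rho$. Since $\|b\|$ stays bounded, both $\|g_*\|$ and $\|a\|$ tend to zero with $\tau_0$.

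For small $\tau_0$ we therefore have $\|g_*\|<\kappa$, and we can choose $\eta_*$ so that $\eta\in\mathbb S$. The polynomial $a$ interpolates $\phi_*$ at the zeros of $b$, so

$$a_0\ne0,\qquad\rho a_1=a_0,\qquad a(1-\rho)=\rho^2,\qquad a(ir_j)=a_0.$$

Thus $\psi(\eta)=\rho^8a_0^2>0$. Since $\phi_*$ has no zeros, a sufficiently long Taylor polynomial $g$ of $g_*$ has the required properties.

b) The constants in $O(\cdot)$ below are computable from $p$ and $\beta$. They do not depend on $c$, $\eta$, $\phi$ or $g$.

Put $\mathcal E:=\phi-a-bg$. By (13), the number $\sqrt{\psi(\eta)}$ and the square root of each subtracted term are at most $\rho^4|a_0|$. If $a_0=0$, then $\phi(0)=0$, which is excluded. The inequality $|\rho a_1-a_0|\le\rho^4|a_0|$ then shows that $\rho>0$, so $\tau_0\neq0$. Moreover, $|r_j|\le7\rho/|\tau_0|\le1/2$.

By (14), $|\mathcal E|\le2\rho^4|a_0|$ for $|\zeta|\le1/2$. Cauchy's estimate gives $|\mathcal E'(0)|\le4\rho^4|a_0|$. We also have $|\mathcal E(1-\rho)|\le\rho^3$. Evaluating at the zeros of $b$, we obtain

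$$\begin{gathered}\phi(0)=a_0\big(1+O(\rho^4)\big),\qquad\phi(ir_j)=a_0\big(1+O(\rho^4)\big),\\ \phi'(0)=\frac{a_0}\rho\big(1+O(\rho^4)\big),\qquad|\phi(1-\rho)|\ge\frac{\rho^2}2.\end{gathered}\tag{16}$$

Since $\phi$ has no zeros, $\phi=\phi(0)\exp f$ with $f$ analytic and $f(0)=0$. Applying (5) to $\log(\beta/|\phi|)$ at the point $1-\rho$ gives

$$\operatorname{Re}f\le\log\frac\beta{|\phi(0)|}\le\frac2\rho\log\frac{2\beta}{\rho^2}=O(\rho^{-3/2}).$$

By (16), $f'(0)=1/\rho+O(\rho^3)$. Hence (6) yields

$$f(ir_j)=\frac{ir_j}\rho+O\Big(\frac{\sqrt\rho}{\tau_0^2}\Big)=i(6+\omega)\frac{\tau_j}{\tau_0}+O\big(\sqrt c\,|\tau_0|^q\big).$$

On the other hand, $\exp f(ir_j)=1+O(\rho^4)$ by (16). So there are integers $k_0,\dots,k_d$ with

$$(6+\omega)\frac{\tau_j}{\tau_0}=2\pi k_j+O\big(\sqrt c\,|\tau_0|^q\big).\tag{17}$$

From now on, let $c$ be below a suitable computable threshold. Since $6+\omega\in[5,7]$, equation (17) with $j=0$ forces $k_0=1$. Substituting the resulting estimate of $6+\omega$ into (17) gives

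$$\frac{\tau_j}{\tau_0}=k_j+O\big(\sqrt c\,|\tau_0|^{q-1}\big),\qquad|k_j|\le\frac2{|\tau_0|}.$$

On the cube $[-2/|\tau_0|,2/|\tau_0|]^d$, the gradient of $p$ is $O(|\tau_0|^{1-q})$. The last term of (13) gives

$$|p(\tau_1/\tau_0,\dots,\tau_d/\tau_0)|\le\rho^4|\tau_0|^{-q}\le c.$$

Thus $p(k_1,\dots,k_d)=O(\sqrt c)$. This number is an integer, so it is zero for small $c$.

Finally, $|a_0|(1-\rho^4)\le\rho|a_1|\le\rho$. Together with (16), this shows that both quantities in the minimum in (15) are at least $1/(2\rho)\ge8/|\tau_0|$. This proves (15). ∎

### B. The supply rate

**Definition IV.3.** Let $\mathcal A$ be the set of multi-indices $\alpha$ of the monomials $\eta^\alpha$ of degree $|\alpha|\le\Delta$. Put $\mu:=1/(2\,\#\mathcal A)$ and $m:=\#\mathcal A+2$. Partition the control input as

$$u=\mathrm{col}(v,u_\circ),\qquad v=\mathrm{col}\big((v_\alpha)_{\alpha\in\mathcal A},v_*\big),$$

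where $v_*$ and $u_\circ$ are scalars. For a polynomial $f=\sum_\alpha f_\alpha\eta^\alpha$, whose coefficients may depend on $\zeta$, put

$$f[v]:=\mu^{-1}\sum_\alpha f_\alpha v_\alpha.$$

This expression is linear in $v$, and it equals $f(\eta)$ when $v_\alpha=\mu\eta^\alpha$ for all $\alpha$. Define the $2\times m$ polynomial matrix $G=\mathrm{col}(G_1,G_2)$ by

$$G_1(\zeta)u:=(1-a(\zeta))[v]-u_\circ,\qquad G_2(\zeta)u:=\kappa\,b(\zeta)[v].\tag{18}$$

The row $G_1$ does not depend on $c$. We can therefore compute positive rational constants in the following order:

1. $\beta\ge1+2\|G_1\|$;
2. $c$, as given by Lemma IV.2;
3. $\kappa$, such that $\|G_2\|\le1/2$;
4. $\gamma\le1/(8\beta^2)$, such that $\gamma|\psi|\le1/2$ on $\mathbb S$.

Next, consider the following polynomials in $v$, where $\iota$ ranges over the multi-indices of degree one:

$$v_0-\mu,\qquad\mu v_{\alpha+\iota}-v_\alpha v_\iota\ \ (|\alpha|<\Delta),\qquad\sum_\iota v_\iota^2-\mu^2,\qquad1-|v|^2-\gamma\psi[v].\tag{19}$$

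They have degree at most two. Let $h_1,\dots,h_L$ be the quadratic forms in $(e_1,v)$, with $e_1$ scalar, such that the $h_j(1,v)$ are the polynomials (19) and their negatives. □

**Lemma IV.4.** *One can compute an integer $N_1\ge1$ with the following property. Let $\theta\in\mathbb R^{m-1}$ satisfy $|\theta|\le1$, and put $\bar h:=\max_j|h_j(1,\theta)|$. Then some $\eta\in\mathbb S$ satisfies*

$$\sum_{\alpha\in\mathcal A}|\theta_\alpha-\mu\eta^\alpha|\le N_1\bar h,\qquad\big|1-|\theta|^2-\gamma\psi(\eta)\big|\le N_1\bar h.\tag{20}$$

*Proof.* Let $\eta$ be a point of $\mathbb S$ nearest to $(\theta_\iota/\mu)_\iota$, and put $\delta_\alpha:=|\theta_\alpha-\mu\eta^\alpha|$. The first and third polynomials in (19) give $\delta_0\le\bar h$ and $\delta_\iota\le\bar h/\mu$. The second family gives

$$\delta_{\alpha+\iota}\le(\bar h+\delta_\alpha+\delta_\iota)/\mu.$$

By induction, $\delta_\alpha\le(3/\mu)^{|\alpha|}\bar h$, which proves the first bound. The second follows from the last polynomial in (19) and the inequality $|\psi[\theta]-\psi(\eta)|\le\mu^{-1}\sum_\alpha|\psi_\alpha|\delta_\alpha$. ∎

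Let $M:=4N_1$. Compute an integer $N_2\ge1$ such that

$$\sum_{j=1}^L|h_j(0,v^{(j)})|\le N_2\max_j|v^{(j)}|^2\qquad\text{for all }v^{(1)},\dots,v^{(L)}.$$

For a trajectory from rest, define the signal

$$e=\mathrm{col}(e_1,e_2):=\bar w+G(\zeta)u\tag{21}$$

and the quantity

$$\begin{aligned}J_T:={}&\sum_{t\le T}\big(|e(t)|^2-|u(t)|^2\big)+4MN_2\big(e_1(T)^2-|v(T)|^2\big)\\&+M\sum_{j=1}^Lh_j\big(e_1(T-j),v(T-j)\big).\end{aligned}\tag{22}$$

Each form $h_j$ has its own delay, so the inequalities $J_T\ge0$ will test the forms one at a time.

Take the shift register of size $(m,\ell)$ with $\ell:=L+\bar d+1$. This size depends only on $d$ and $q$. The difference $J_t-J_{t-1}$ is a fixed rational quadratic form in $z(t)$. We can therefore compute a rational symmetric matrix $R_p$ such that

$$s(w(t),z(t)):=|w(t)|^2-z(t)^\top R_p\,z(t)=|w(t)|^2-|\bar w(t)|^2+J_t-J_{t-1}.\tag{23}$$

This is the supply rate (2) with $Q=-I$, $S=0$ and $R=R_p$. Along trajectories from rest,

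$$\sum_{t\le T}s(w(t),z(t))=|w(T)|^2+J_T.\tag{24}$$

### C. Main results

**Theorem IV.5.** *Consider the shift register and the supply rate (23) constructed from $p$. The following three statements are equivalent:*

*i) The polynomial $p$ has a zero in $\mathbb Z^d$.*

*ii) Some controller (8) with $y=\bar w$ gives a stable closed loop that satisfies (3).*

*iii) Some controller (8) with $y=x$ gives a stable closed loop that satisfies (4).*

*Furthermore, if iii) holds with a controller of order $n_c$, then $p$ has an integer zero with $|k|_\infty\le n+n_c$.*

*Proof.* Clearly ii) implies iii). Step 1 shows that i) implies ii). The remaining steps start from iii). Step 2 shows that the map from $e$ to $u$ is a contraction. Step 3 shows that its first column is almost constant. Step 4 uses stability to obtain an integer zero.

*Step 1.* Let $\eta$ and $g$ be given by Lemma IV.2a, and put $\theta_\alpha:=\mu\eta^\alpha$. Since $\sum_\alpha\theta_\alpha^2\le1/4$ and $0<\gamma\psi(\eta)\le1/2$, we can choose $\theta_*$ so that

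$$\sigma:=1-|\theta|^2=\gamma\psi(\eta)>0.$$

Then $h_j(1,\theta)=0$ for all $j$. Let $K$ be the transfer matrix from $e$ to $u$ given by $v=\theta e_1$ and $u_\circ=\kappa^{-1}g(\zeta)e_2$. By (18),

$$I-GK=\begin{pmatrix}a&g/\kappa\\-\kappa b&1\end{pmatrix},\qquad\det(I-GK)=a+bg.$$

Hence $\Gamma:=K(I-GK)^{-1}$ is real rational and has no poles in $\overline{\mathbb D}$. We use a minimal realization of $u=\Gamma\bar w$ as the controller. The closed loop is a cascade of stable systems, so it is stable.

Along trajectories from rest, $u=Ke$ and $\bar w=(I-GK)e$. All terms $h_j$ in (22) vanish, and $e_1(T)^2-|v(T)|^2=\sigma e_1(T)^2\ge0$. By causality,

$$J_T\ge\sigma\sum_{t\le T}e_1(t)^2+\Big(1-\frac{\|g\|^2}{\kappa^2}\Big)\sum_{t\le T}e_2(t)^2\ge\varepsilon\sum_{t\le T}|\bar w(t)|^2$$

for some $\varepsilon\in(0,1]$ that is independent of $T$ and of the trajectory. By (24), the accumulated supply is at least $\varepsilon\sum_{t\le T}|w(t)|^2$. Lemma A.1 in the Appendix now gives (3).

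*Step 2.* Suppose that iii) holds. Since $F=0$, we have $u=\Gamma\bar w$ with $\Gamma$ rational and analytic on $\overline{\mathbb D}$. The quantity $J_T$ does not depend on $w(T)$. Hence (4) and (24) give $J_T\ge0$ for all $T$ and all trajectories from rest.

We claim that $I+G(0)\Gamma(0)$ is invertible. Let $\bar w$ vanish before time $0$, with $\bar w(0)$ in the kernel of this matrix. Then $e(0)=0$, and $J_0\ge0$ forces $u(0)=0$. Equation (21) gives $\bar w(0)=0$, which proves the claim.

Therefore every sequence $e$ that vanishes for $t<0$ is generated by some $\bar w$. Moreover, $u=Ke$ for the causal system

$$K:=\Gamma(I+G\Gamma)^{-1}.$$

Let $e$ have finite support. For all large $T$, the inequality $J_T\ge0$ gives

$$\sum_{t\le T}|u(t)|^2+4MN_2|v(T)|^2\le\sum_t|e(t)|^2+MN_2\max_{1\le j\le L}|v(T-j)|^2.\tag{25}$$

In particular, $|v(T)|^2$ is at most a constant plus one quarter of the largest of its $L$ predecessors. Thus $v$ is bounded. Then (25) shows that $u$ is square summable, so $v(T)\to0$. Letting $T\to\infty$ in (25) gives $\sum_t|u(t)|^2\le\sum_t|e(t)|^2$. Consequently, $K$ is analytic on $\mathbb D$ and $\|K\|\le1$.

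*Step 3.* Apply the impulse $e(0)=\mathrm{col}(1,0)$, with $e(t)=0$ for $t\ne0$. The values $u(t)$ are then the Taylor coefficients of the first column $K_1$ of $K$. Put

$$\theta:=v(0),\qquad\sigma:=1-|\theta|^2,\qquad\chi:=\sup_{t\ge1}|v(t)|^2,\qquad\bar h:=\max_j|h_j(1,\theta)|.$$

By Step 2, $\sigma$ and $\chi$ lie in $[0,1]$. Set $h_T:=0$ for $T>L$. For every $T\ge1$, the inequality $J_T\ge0$ implies

$$0\le\sigma-4MN_2|v(T)|^2+Mh_T(1,\theta)+MN_2\chi.\tag{26}$$

The list of forms is closed under negation, so $h_T(1,\theta)=-\bar h$ for some $T$. For this $T$, inequality (26) gives $M\bar h\le\sigma+MN_2\chi$. Using (26) for all $T$, we then obtain

$$4MN_2\chi\le\sigma+M\bar h+MN_2\chi\le2\sigma+2MN_2\chi.$$

Hence $MN_2\chi\le\sigma$ and $M\bar h\le2\sigma$. Since $M=4N_1$, this means $N_1\bar h\le\sigma/2$.

Let $\eta$ be given by Lemma IV.4. The second inequality in (20) yields

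$$0\le\sigma\le2\gamma\psi(\eta).\tag{27}$$

Since $\|K\|\le1$, the squared norms of the Taylor coefficients of $K_1-\mathrm{col}(\theta,0)$ sum to at most $\sigma$. Put $\bar\theta:=\mathrm{col}((\mu\eta^\alpha)_\alpha,\theta_*,0)$. Using the first inequality in (20), we get

$$|K_1(\zeta)-\bar\theta|\le\frac{2\sqrt\sigma}{1-|\zeta|},\qquad G_1\bar\theta=1-a,\qquad G_2\bar\theta=\kappa b.\tag{28}$$

*Step 4.* Let $K_2$ be the second column of $K$, and let $\Gamma_1$ be the first column of $\Gamma$. Since $|G_2K_2|\le1/2$, the functions

$$g:=-\frac{\kappa\,G_1K_2}{1-G_2K_2},\qquad\phi:=1+\big(\kappa^{-1}g\,G_2-G_1\big)K_1$$

are analytic on $\mathbb D$. The row $\kappa^{-1}gG_2-G_1$ has norm at most $2\|G_1\|$, so $|\phi|\le\beta$.

The function $\phi$ is the Schur complement of the $(2,2)$ entry of $I-GK$. Both $K$ and $\Gamma$ are analytic on $\mathbb D$, so the identity $(I-GK)(I+G\Gamma)=I$ holds throughout $\mathbb D$. It follows that

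$$\phi\cdot(1+G_1\Gamma_1)=1.\tag{29}$$

In particular, $\phi$ has no zeros in $\mathbb D$. By (27), (28) and the choice of $\gamma$,

$$|\phi-a-bg|=\big|(\kappa^{-1}gG_2-G_1)(K_1-\bar\theta)\big|\le\frac{2\beta\sqrt{2\gamma\psi(\eta)}}{1-|\zeta|}\le\frac{\sqrt{\psi(\eta)}}{1-|\zeta|}.$$

Lemma IV.2b gives an integer zero $k$ of $p$ that satisfies (15). This proves i).

By (29), $\zeta/\phi$ is the closed-loop transfer function from the first entry of $w$ to $e_1$. Hence $\phi$ has at most $n+n_c$ finite zeros and at most $n+n_c$ finite poles, and none of them lies in $\mathbb D$. Each contributes a term of modulus at most one to $\phi'(0)/\phi(0)$. Thus (15) gives $|k|_\infty\le n+n_c$. ∎

For a given shift register and measurement, we call a rational symmetric matrix $R$ *achievable* if Problem III.1 has a positive answer for noiseless data and the supply rate $|w|^2-z^\top Rz$.

**Theorem IV.6.** *There is one shift register for which the following statements hold, both for $y=x$ and for $y=\bar w$.*

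*a) The set of achievable matrices $R$ is recursively enumerable, and the halting problem reduces to it. In particular, Problem III.1 is undecidable. It remains undecidable if (3) is replaced by (4), or by dissipativity with a nonnegative storage function that vanishes at the origin.*

*b) No computable function of $R$ bounds the least controller order for all achievable $R$.*

*c) For each achievable $R$ there is a threshold $\varrho>0$ such that Problem III.1 has a positive answer for all data from this plant with $ZZ^\top\succeq\varrho^2\nu^2I$. No computable function of $R$ provides such a threshold for all achievable $R$.*

*Proof.* We apply the construction to the polynomials $p=p_{\rm H}(N,\cdot)$ of Theorem II.1. They share the values of $d$ and $q$, so they lead to the same plant.

a) The map $N\mapsto R_p$ is computable. By Theorem IV.5, each of the listed versions of the problem is solvable if and only if the $N$-th machine halts.

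Stability and (3) are open conditions. An achievable $R$ therefore admits a rational controller and a rational $P$, and these can be found by enumeration.

b) By the last statement of Theorem IV.5, such a function would give a computable bound on some zero of $p$ whenever a zero exists. A finite search would then decide the halting problem.

c) By (10), every pair in $\Sigma$ is within distance $2/\varrho$ of the true pair $(A,B)$. By openness, a controller and a matrix $P$ for the true plant work on all of $\Sigma$ when $\varrho$ is large.

Now suppose that a valid threshold $\varrho$ is computable, and let $R_p$ be achievable. Consider $n+m$ one-step experiments with $Z=I$ and $W_-=0$, and take $\nu=1/\varrho$. Some controller solves Problem III.1 for these data. It satisfies statement iii) of Theorem IV.5 for the true plant, and we use the notation of that proof.

Since $|G_1(0)|\le\beta$, the set $\Sigma$ contains the pairs

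$$\big(A,\ B+\delta B_1\mathrm{col}(1,0)\,G_1(0)\big),\qquad\delta\in\mathbb R,\quad|\delta|\le\frac1{\beta\varrho}.$$

Such a perturbation multiplies $\det(I-\zeta\tilde A)$ by $1-\delta\lambda(\zeta)$, where $\lambda(\zeta):=\zeta G_1(0)\Gamma_1(\zeta)$. All these closed loops are stable. Hence $\lambda/(\beta\varrho)$ maps $\mathbb D$ into the complement of the rays $(-\infty,-1]$ and $[1,\infty)$.

This domain is the conformal image of $\mathbb D$ under $2\zeta/(1+\zeta^2)$. Since $\lambda(0)=0$, Schwarz's lemma gives $|\lambda'(0)|\le2\beta\varrho$. By (15) and (29), $p$ has a zero with

$$|k|_\infty\le\tfrac12|1+\lambda'(0)|\le\tfrac12+\beta\varrho.$$

Again, a finite search would decide the halting problem. ∎

**Remark IV.7.** The undecidability carries over to continuous time. Take $y=\bar w$, and substitute $\hat x+\dot{\hat x}$ for $x(t+1)$ and $\hat x-\dot{\hat x}$ for $x(t)$, in both the plant and the controller. This gives a rational continuous-time plant with no feedthrough from $u$ to $y$. In both time domains, the closed loop is stable exactly when the controller is, and stable controllers correspond bijectively. The storage difference in (3) becomes the time derivative of $2\hat\xi^\top P\hat\xi$.

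**Remark IV.8.** The reduction relies on the sign of the storage function. If an indefinite $P$ is admitted, as in the preliminary definition of dissipativity in [1], then our instances are solved by $u=0$. Indeed, the total supply of every finitely supported $w$ is then $\sum_t|w(t)|^2$, and the Kalman–Yakubovich–Popov lemma applies. Our theorems also concern exact solvability by LTI controllers. They make no claim about approximate tests, or about time-varying or nonlinear controllers.

## V. EXAMPLES

### A. Full-order controllers do not suffice

Let $d=q=1$ and $p(k)=k-N$ with $N\in\mathbb N$. The plant does not depend on $N$, and every $R_p$ is achievable. By Theorem IV.5, every successful controller has order at least $N-n$. For $N>2n$, even an exact search over all controllers with $n_c=n$ reports infeasibility, although a controller exists. This cannot happen for noiseless data when $R\succeq0$.

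### B. Sums of three cubes

Let $d=q=3$ and $p(k)=k_1^3+k_2^3+k_3^3-N$. We obtain one plant and a sequence of supply rates, and the $N$-th supply rate can be achieved exactly when $N$ is a sum of three integer cubes. For $N\equiv\pm4\pmod 9$, no LTI controller of any order exists. For $N=33$ a controller exists, as a consequence of the sixteen-digit solution found by Booker [17].

## VI. CONCLUSIONS

We have shown that the existence of a stabilizing LTI controller of unrestricted order, which achieves dissipativity with a positive storage function, is undecidable for arbitrary quadratic supply rates. This holds for a fixed plant and noiseless data. The controller order and the signal-to-noise ratio needed in the solvable cases exceed every computable bound. Some restriction, such as $R\succeq0$, is therefore unavoidable in any terminating method that is non-conservative over all LTI controllers. Our construction does not keep the number of negative eigenvalues of $R$ small, and we leave open whether one negative eigenvalue already causes undecidability.

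## APPENDIX

### A. Positive definite storage functions

The following lemma adapts the required supply of Willems [16] to closed loops that need not be controllable.

**Lemma A.1.** *Let (1) be stable. Suppose that, for some $\varepsilon>0$,*

$$\sum_{t\le T}s(w(t),z(t))\ge\varepsilon\sum_{t\le T}|w(t)|^2$$

*for all $T$ and all trajectories from rest. Then (3) holds for some $P$.*

*Proof.* Add an input $w'$, so that $\xi(t+1)=\tilde A\xi(t)+\tilde Bw(t)+w'(t)$, and keep $z=\tilde C\xi+\tilde Dw$. A trajectory from rest is the sum of the responses to $w$ and to $w'$. By stability, the state energy of each response up to time $0$ is at most a constant times the energy of its input before time $0$. Expanding the quadratic form $s$ and applying Young's inequality gives

$$\sum_{t<0}s(w,z)\ge\frac\varepsilon2\sum_{t<0}|w|^2-c_1\sum_{t<0}|w'|^2$$

for some constant $c_1$. Hence, for small $\delta>0$ and large $c_2$,

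$$\mathcal J(w,w'):=\sum_{t<0}\big(s(w,z)-\delta|\xi|^2-\delta|w|^2+c_2|w'|^2\big)\ge\delta|\xi(0)|^2.$$

Thus $\mathcal J$ is a nonnegative quadratic form on the finitely supported past inputs. The linear map $(w,w')\mapsto\xi(0)$ is onto. Let $V(\xi_0)$ be the infimum of $\mathcal J$ subject to $\xi(0)=\xi_0$. It is the square of a quotient of a Hilbertian seminorm, so $V(\xi)=\xi^\top P\xi$ for a symmetric $P$. The last display gives $P\succeq\delta I$.

Appending one step with $w'=0$ to a past input and taking the infimum gives

$$V(\tilde A\xi+\tilde Bw)\le V(\xi)+s(w,z)-\delta|\xi|^2-\delta|w|^2.$$

This implies (3). ∎
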